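# Extra Capacity Does Not Make Safe Replanning Tractable: Worst-Case Bounds for Constrained Multi-Agent MDPs with Dead-Ends

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that share a limited resource can reach states in which they have no choice but to consume it. A safe planner must keep too many of them from doing so at once. Because exact planning is hard, it is natural to give an efficient planner more capacity than an optimal one would need. We show that in the worst case this remedy almost completely fails. For every fixed $\varepsilon>0$, it is PSPACE-hard to distinguish instances where $n$ independent agents can be kept safe with one unit of capacity from instances where $n^{1-\varepsilon}$ units are not enough. This holds for identical agents with two actions and binary consumption, with a horizon and state space polynomial in $n$.

The lower bound extends to online replanning. Unless P = PSPACE, no planner that takes polynomial time per step can guarantee to stay within $n^{1-\varepsilon}$ units whenever one unit suffices. Unless BPP = PSPACE, none can even keep the risk of exceeding that amount below $2^{-n^{1+\varepsilon}}$, although the standard relaxation achieves $2^{-n^{1-\varepsilon}}$ for large $n$ and polynomial horizons. Under the Exponential Time Hypothesis, no $o(n)$ capacity guarantee is possible in polynomial time, and solving small groups of agents by brute force is optimal up to a constant factor in the exponent of the running time.

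## 1 INTRODUCTION

Agents that draw on a common resource often cannot postpone their demand forever. A house that has cooled too far must be heated, and a vehicle that is about to depart must be charged. If too many agents reach such a state together, the system is in a *dead-end*, where every joint action exceeds the limit. Avoiding dead-ends requires acting well before the limit is reached.

De Nijs and Stuckey [5] model resource sharing by constrained multi-agent Markov decision processes (CMMDPs). They prove that optimal planning is PSPACE-hard, and they propose to obtain safety efficiently by re-solving a relaxation whenever the risk of a violation grows. Their results leave open how hard safety itself is. The reduction gives $n$ agents a limit of $n-1$, so one extra unit of capacity makes its instances trivial. The replanning method assumes that dead-ends have been removed, if necessary by adding an escape action with reward $-\infty$, and it does not guarantee that this action is avoided.

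We therefore ask: *if some policy is safe with capacity $L$, how much capacity does an efficient planner need to be safe?* There are reasons to expect a modest answer. For deterministic agents and horizon $h$, randomized rounding needs only a factor $O(\log h)$ more [18]. For stochastic agents the same factor suffices if we accept a small probability of violation, by the kind of tail bound used in [6].

We prove that for stochastic agents and zero risk, the worst-case answer is close to one unit per agent. The following results hold for identical agents, with horizons and state spaces that grow with $n$.

- **Capacity.** It is PSPACE-hard to distinguish required capacity at most $1$ from required capacity above $n^{1-\varepsilon}$, even when $h\le n^{1+\varepsilon}$ (Theorem 3.1). Factors $n$ and $h$ are easy to achieve, so the exponent is optimal in both parameters.
- **Replanning and risk.** The same barrier holds for every polynomial-time online planner, unless P = PSPACE. It persists when risk $2^{-n^{1+\varepsilon}}$ is tolerated, unless BPP = PSPACE (Theorem 5.1).
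- **Time.** When one unit suffices, guaranteeing $\lceil n/g\rceil$ units takes time $|\mathcal M|^{\Theta(g)}$ on instances $\mathcal M$, for large fixed $g$ and under the Exponential Time Hypothesis (Theorem 5.2).

The main obstacle is that a controller with so much spare capacity can ignore any constraint among a few agents. It can also make different choices for different agents, so it cannot be made to commit to a move in a quantified formula. In our reduction the controller never makes such a move. The environment writes an interactive proof, including the challenges, and the controller may only veto a few challenges per agent. The environment can concentrate the demand only when one proof transcript is consistent with the memories of many agents.

Section 2 defines the model, and Section 3 proves the main theorem. Section 4 gives the matching upper bounds, and Section 5 treats online replanning. Section 6 discusses related work, and Section 7 concludes.

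## 2 BACKGROUND

We use the model of [5], with the same limit in every time step.

*Definition 2.1 (CMMDP).* A CMMDP $\mathcal M$ consists of a horizon $h$ and $n$ agents, where agent $i$ has

- finite sets of states $S_i$ and actions $A_i$, and an initial state,
- transition probabilities $T_i(t,s,a,s')$ and rewards $R_i(t,s,a)$, and
- a consumption function $C_i(t,s,a)\in\{0,1\}$.

Given their actions, the agents move independently. The *load* at time $t$ is their total consumption in that step. The *peak* of a trajectory is its largest load.

Instances are given by explicit tables for every agent and time step, and $|\mathcal M|$ is their total length. Agents are *identical* if they have the same tables and initial state. A policy may randomize and may use the history of all agents.

*Definition 2.2 (Required capacity).* A policy is *$K$-safe* if every trajectory of positive probability has peak at most $K$. The required capacity $\mathrm{cap}(\mathcal M)$ is the least $K$ for which a $K$-safe policy exists.

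Safety depends only on which transitions are possible. It is thus a game between the *controller*, who picks actions, and *nature*, who picks among the possible successors. By backward induction, deterministic policies that depend on the time and joint state suffice. Depth-first evaluation of the game computes $\mathrm{cap}(\mathcal M)$ in polynomial space.

All rewards in our hard instances are zero. If dead-ends are removed by an escape action of reward $-\infty$, as in [5], then $\mathrm{cap}(\mathcal M)$ is the least limit at which a finite value is attainable.

*Definition 2.3 (Planner).* A planner is an algorithm that receives $\mathcal M$ and, in every step, observes the joint state and outputs a joint action. It may use random bits and keep memory between steps. It is *efficient* if its time per step is polynomial in $|\mathcal M|$.

This definition places no limit on communication or on the frequency of replanning.

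## 3 COMPLEXITY OF SAFETY WITH EXTRA CAPACITY

We reduce from the PSPACE-complete problem of deciding a quantified Boolean formula (QBF) $\phi=Q_1x_1\dots Q_vx_v\,\psi$, with $\psi$ in conjunctive normal form. Nature plays the side that claims $\phi$ is true.

Each agent passes through three phases. In the *dialogue phase*, nature recites a proof of $\phi$, of which the agent retains a short record. In the *allocation phase*, the record determines a game whose outcome is a time slot. In the *consumption phase*, the agent must consume in that slot. Nature can push agents whose records fit a common proof into a few slots. If every proof fits only a few records, the controller can keep all agents apart.

**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$. From a QBF $\phi$ one can compute in polynomial time an integer $n$ and a single-agent model $\mathcal A$ with the following properties. The integer $n$ is polynomial in the size of $\phi$. The model has two actions, transition probabilities in $\{0,\frac12,1\}$, and horizon $h\le n^{1+\varepsilon}$.*

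*(a) If $\phi$ is false, then $n$ copies of $\mathcal A$ have a $1$-safe policy.*

*(b) If $\phi$ is true, then for every $N\ge1$, every policy for $N$ copies of $\mathcal A$ has peak greater than $N/n^{\varepsilon}$ with probability at least $2^{-Nn^{\varepsilon}}$.*

*In particular, distinguishing $\mathrm{cap}\le1$ from $\mathrm{cap}>n^{1-\varepsilon}$ for $n$ identical agents is PSPACE-hard.*

Since $n^{1-\varepsilon}\ge h^{1-2\varepsilon}$, the gap is also almost linear in the horizon. It does not depend on the capacity being small. With $Ln$ copies, split into $L$ groups in case (a), the gap is $L$ against $Ln^{1-\varepsilon}$.

### 3.1 Proofs with vetoed challenges

We may assume that every variable occurs at most three times in $\psi$. To arrange this, replace the occurrences of each variable $x$ by new innermost existential variables $y_1,\dots,y_k$, and add the implications $x\to y_1\to\dots\to y_k\to x$.

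The next lemma restates the interactive proof of Shamir [20], in the form given by Shen [21]. A *transcript* over a prime field $\mathbb F$ is a sequence $z=(P_1,r_1,\dots,P_J,r_J)$. Each $P_j$ is a univariate polynomial of degree at most three, and each *challenge* $r_j$ lies in $\mathbb F$. Thus $z\in\mathbb F^{\ell}$ with $\ell=5J$. We write $z^{(j)}$ for its first $j$ rounds.

**Lemma 3.2.** *For $J=v+v(v+1)/2$ there is an acceptance test on transcripts, running in time polynomial in $|\phi|$ and $\log|\mathbb F|$, with the following properties.*

*(a) If $\phi$ is true, there are polynomials $P_j^*$, depending only on $r_1,\dots,r_{j-1}$, that give an accepted transcript for all challenges.*

*(b) If $\phi$ is false, there are sets $B_j\subseteq\mathbb F$ of size at most three, depending only on $z^{(j-1)}$ and $P_j$, such that every transcript with $r_j\notin B_j$ for all $j$ is rejected.*

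*Proof.* Represent the literal $\neg x$ by $1-x$, and let
$$f=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }y}(1-y)\Big).$$
This polynomial agrees with $\psi$ on Boolean inputs and has degree at most three in each variable. For a polynomial $u$, let $u_0,u_1$ be its restrictions to $x=0,1$, and define
$$\forall_x u=u_0u_1,\qquad \exists_x u=1-(1-u_0)(1-u_1),\qquad \mathrm{Lin}_x u=(1-x)u_0+xu_1 .$$
Let $O_1,\dots,O_J$ list, for $k=1,\dots,v$, the quantifier of $x_k$ followed by $\mathrm{Lin}_{x_1},\dots,\mathrm{Lin}_{x_k}$. Put $f_j=O_{j+1}\cdots O_Jf$. Linearization preserves values on Boolean inputs, so $f_0$ is the truth value of $\phi$. Quantifiers act only on multilinear polynomials, so every $f_j$ has degree at most three in each variable.

The test maintains a point $\rho\in\mathbb F^v$, initially zero, and a claimed value for $f_j(\rho)$, initially $1$ for $j=0$. In round $j$, let $x$ be the variable of $O_j$. The test checks that $O_jP_j$, evaluated at the current value of $x$, equals the claim. It then sets $x$ to $r_j$ and the claim to $P_j(r_j)$. At the end it checks the claim against $f(\rho)$.

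Let $P_j^*$ be $f_j$ with all variables except $x$ fixed by $\rho$. These polynomials give (a). For (b), let $B_j$ be the set of roots of $P_j-P_j^*$ if this difference is nonzero, and let it be empty otherwise. The initial claim is wrong. A wrong claim passes the check in round $j$ only if $P_j\ne P_j^*$, and then $r_j\notin B_j$ makes the next claim wrong. Hence some check fails. □

### 3.2 Parameters and fingerprints

Let $m$ be an upper bound on $|\phi|$ and $J$. Put $n=m^c$, and let $\mathbb F=\mathbb F_p$ for a prime $n^4<p\le2n^4$. Transcripts are encoded by $\mu=\ell\lceil\log_2p\rceil$ bits, so $n\le2^\mu$. Set $\Delta=2\ell J$.

Call a quantity *small* if it is at most $(m\log n)^{d}$, where $d$ depends on $\varepsilon$ but not on $c$. Only finitely many such bounds occur below, so one $d$ serves for all of them. We take an integer $c\ge4d/\varepsilon$, and take $m$ large enough that $c\log m\le m$. Every small quantity is then at most $n^{\varepsilon/2}$. In particular, $\ell,\mu\le n$.

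The *fingerprint* of a string $y$ of field elements or bits, under the key $\alpha\in\mathbb F$, is
$$H_\alpha(y)=\sum_u y_u\alpha^{u-1}.$$
The empty string has fingerprint zero. Two distinct strings of length $k$ have equal fingerprints for fewer than $k$ keys.

### 3.3 The dialogue phase

The phase has $J$ rounds, which the agents perform in lockstep. An agent enters round $j$ holding a pair $(\alpha,a)\in\mathbb F^2$, initially $(0,0)$. The following choices are made separately for each agent.

1. Nature picks a polynomial $P$ of degree at most three.
2. The controller picks a veto set $B\subseteq\mathbb F$ with $|B|\le3$.
3. Nature picks $r\in\mathbb F\setminus B$.
4. The controller picks a new key $\alpha'\in\mathbb F$.
5. Nature picks $a'\in\mathbb F$, supposedly the new fingerprint of the transcript so far.
6. The controller either *continues*, replacing $(\alpha,a)$ by $(\alpha',a')$, or *objects*.

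After an objection, the agent waits until the phase ends. It keeps the *record* $\kappa=(j,\alpha,a,P,r,\alpha',a')$, and we define
$$E_\kappa=\{z:\ H_\alpha(z^{(j-1)})=a,\ (P_j,r_j)=(P,r),\ H_{\alpha'}(z^{(j)})=a'\}.$$
An agent that continues in round $J$ keeps the record $\kappa=(\alpha',a')$, with
$$E_\kappa=\{z:\ z\text{ is accepted and }H_{\alpha'}(z)=a'\}.$$
A transcript $z$ *explains* an agent with record $\kappa$ if $z\in E_\kappa$.

**Lemma 3.3.** *(a) If $\phi$ is false and there are $n$ agents, the controller can ensure that every transcript explains at most $\Delta$ agents.*

*(b) If $\phi$ is true, then for any number of agents, nature can ensure that one transcript explains at least half of them.*

*Proof.* (a) Let $z_i$ be the sequence of pairs $(P,r)$ that nature tells agent $i$. In step 2, the controller uses the set $B_j$ of Lemma 3.2(b) for that agent's sequence. In step 4, it chooses the keys of the agents still in the dialogue so that the following holds.

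> $(*_j)$ For every $y\in\mathbb F^{5j}$, at most $2\ell$ of these agents $i$ satisfy both $y\ne z_i^{(j)}$ and $H_{\alpha_i'}(y)=H_{\alpha_i'}(z_i^{(j)})$.

To see that such keys exist, draw them independently and uniformly. For fixed $y$, each agent satisfies the two conditions with probability at most $\ell/p$. Since $n\ell<\sqrt p$, more than $2\ell$ agents do so with probability at most
$$(n\ell/p)^{2\ell+1}\le p^{-\ell-1/2}.$$
There are at most $p^\ell$ strings $y$, so $(*_j)$ holds with positive probability.

In step 6, the controller objects exactly when $a'\ne H_{\alpha'}(z_i^{(j)})$.

Now suppose that $z$ explains agent $i$. First assume that the controller objected for this agent in round $j$. If $z^{(j-1)}=z_i^{(j-1)}$, then membership in $E_\kappa$ would give $z^{(j)}=z_i^{(j)}$ and $a'=H_{\alpha'}(z_i^{(j)})$, contradicting the objection. So these two prefixes differ, and $j\ge2$. Both have fingerprint $a$ under $\alpha$: the first because $z\in E_\kappa$, and the second because the controller continued in round $j-1$. Thus $i$ is counted in $(*_{j-1})$ for $y=z^{(j-1)}$.

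If the controller never objected, then $z_i$ is rejected by Lemma 3.2(b), whereas $z$ is accepted. They are distinct and have equal final fingerprints, so $i$ is counted in $(*_J)$ for $y=z$. Summing over the rounds, $z$ explains at most $2\ell J=\Delta$ agents.

(b) Let there be $N$ agents, all initially called *loyal*. Nature builds a single transcript $z$. In round $j$ it sends $P_j^*$ to all loyal agents still in the dialogue. They cast at most $3N$ vetoes, so some value $r_j$ is vetoed by at most $3N/p$ of them. Those agents cease to be loyal and are treated arbitrarily. Nature sends $r_j$ to the others, and answers each of their keys $\alpha'$ with $H_{\alpha'}(z^{(j)})$.

An objection does not end loyalty, and nature completes $z$ even if no loyal agent remains in the dialogue. The transcript $z$ is accepted, so it explains every loyal agent. At most $3JN/p\le N/2$ agents are not loyal. □

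### 3.4 From records to slots

We next give each transcript a small set of slots. We use the expander of Guruswami, Umans and Vadhan [10] in the following form. For fixed $\eta>0$ and $2\le n\le2^\mu$, there is a map
$$\mathrm{nb}:\{0,1\}^\mu\times[D]\to[V],\qquad D=O\big((\mu\log n)^{1+1/\eta}\big),\quad V\le D^2n^{1+\eta},$$
computable in time polynomial in $\mu$, such that every set $I$ of at most $n$ strings satisfies
$$|\mathrm{nb}(I\times[D])|\ \ge\ D|I|/2\ \ge\ |I|/2 .$$
We take $\eta=\varepsilon/2$, so $D$ is small.

Let $U=[\mu]\times[V]\times[4\Delta]$. For $x\in\{0,1\}^k$ and $z\in\{0,1\}^\mu$, define
$$\Gamma_k(x)=\{k\}\times\{\mathrm{nb}(x0^{\mu-k},d):d\in[D]\}\times[4\Delta],\qquad \Gamma(z)=\bigcup_{k=1}^{\mu}\Gamma_k(z_1\dots z_k).$$
Then $|\Gamma(z)|\le4\Delta\mu D$, which is small.

A *monotone circuit* over $U$ has one input for each element of $U$, AND and OR gates of fan-in two, and possibly the constant $0$. We evaluate it on a set $W\subseteq U$ by setting exactly the inputs in $W$ to $1$.

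**Lemma 3.4.** *For every record $\kappa$, one can construct in time polynomial in $n$ a monotone circuit $G_\kappa$ of small depth, such that:*

*(a) If $z\in E_\kappa$, then $G_\kappa(\Gamma(z))=1$.*

*(b) For every $W\subseteq U$ with $|W|\le n$, there is a set $Z(W)$ of at most $|W|/(2\Delta)$ strings such that, for every $\kappa$, $G_\kappa(W)=1$ implies $E_\kappa\cap Z(W)\ne\emptyset$.*

*Proof.* Given $W$, let
$$Z_k=\{x\in\{0,1\}^k:\ \Gamma_l(x_1\dots x_l)\subseteq W\text{ for all }l\le k\},\qquad Z(W)=Z_\mu .$$
By expansion, every $I\subseteq Z_k$ with $|I|\le n$ satisfies $2\Delta|I|\le|W|$. If $|W|\le n$, this excludes $|I|=n$, and therefore
$$|Z_k|\le|W|/(2\Delta)<n. \tag{1}$$
The circuit computes the lists $Z_k$ one bit at a time, storing each string at the address given by its fingerprint.

*Construction.* For $x\in\{0,1\}^k$, let $\hat x$ be the $2k$-bit vector whose entry $(l,b)$ is $1$ exactly when $x_l=b$. By De Morgan's laws, a Boolean circuit $q$ on $k\ge1$ bits yields a monotone circuit $q^+$, of proportional size and without constants, with $q^+(\hat x)=q(x)$. Having no constants, it outputs $0$ on the zero vector.

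We use two families of circuits of small size. The circuit $q_{k,b,d,e}$ tests whether $x\in\{0,1\}^{k-1}$ satisfies $\mathrm{nb}(xb0^{\mu-k},d)=e$. The circuit $q_\kappa$ tests whether $\mu$ bits encode a member of $E_\kappa$. Let $w[k,e]$ be the AND of the inputs $(k,e,s)$ over $s\in[4\Delta]$.

For each key $\beta\in\mathbb F$ we build gates $X_\beta[k,a,b]$ and vectors $Y_\beta[k,a]$ of $2k$ gates, where $k\in[\mu]$, $a\in\mathbb F$ and $b\in\{0,1\}$. Omitting the subscript $\beta$, set
$$X[1,0,b]=\bigwedge_{d\in[D]}w[1,\mathrm{nb}(b0^{\mu-1},d)],\qquad X[1,a,b]=0\quad(a\ne0),$$
$$X[k,a,b]=\bigwedge_{d\in[D]}\ \bigvee_{e\in[V]}\Big(w[k,e]\wedge q^+_{k,b,d,e}(Y[k-1,a])\Big)\quad(k\ge2).$$
Writing $a_b=a-b\beta^{k-1}$, set
$$Y[k,a]_{(k,b)}=X[k,a_b,b],\qquad Y[k,a]_{(l,b)}=\bigvee_{b'\in\{0,1\}}\Big(X[k,a_{b'},b']\wedge Y[k-1,a_{b'}]_{(l,b)}\Big)\quad(l<k).$$
The output is
$$G_\kappa=\bigwedge_{\beta\in\mathbb F}\ \bigvee_{a\in\mathbb F}q_\kappa^+(Y_\beta[\mu,a]).$$
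Replace wide gates by balanced binary trees. The size is polynomial in $n$. Each of the $\mu$ levels, and the output, adds small depth.

*Property (a).* Let $W=\Gamma(z)$, fix any $\beta$, and let $x$ be the $k$-bit prefix of $z$. We claim that $Y[k,H_\beta(x)]\ge\hat x$ in every coordinate. For $k=1$ this is immediate. For $x=x'b$, induction and monotonicity give $X[k,H_\beta(x'),b]=1$, by taking $e=\mathrm{nb}(x0^{\mu-k},d)$ for each $d$. The equations for $Y$ then give the claim. Taking $k=\mu$ shows that the conjunct of $G_\kappa$ for $\beta$ is true.

*Property (b).* By (1), at most $\mu\cdot n^2\cdot\mu<p$ keys cause a collision within some $Z_k$. Fix a key $\beta$ that is injective on every $Z_k$. We claim that $Y[k,a]=\hat x$ if some $x\in Z_k$ has fingerprint $a$, and that $Y[k,a]=0$ otherwise.

This holds for $k=1$. Assume it for $k-1$. If $Y[k-1,a]=0$, then $X[k,a,b]=0$. If $Y[k-1,a]=\hat x$, then $X[k,a,b]=1$ exactly when $\Gamma_k(xb)\subseteq W$, that is, when $xb\in Z_k$. So $Y[k,a]$ is the coordinatewise OR of $\hat y$ over all $y\in Z_k$ with fingerprint $a$. There is at most one such $y$, which proves the claim.

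If $G_\kappa(W)=1$, the conjunct for this $\beta$ is true, so $q_\kappa$ accepts a member of $Z_\mu$. □

### 3.5 Proof of Theorem 3.1

*The model.* Let $\Lambda=\lfloor\log_2n\rfloor+1$. A *slot* is a pair $(\lambda,u)\in[\Lambda]\times U$, and $\lambda$ is its *layer*.

The dialogue is followed by an allocation phase of $n$ consecutive time windows. The controller picks a window for each agent. At the start of that window it picks a layer $\lambda$, and the agent walks backwards from the output of its circuit $G_\kappa$. The controller picks the next wire at AND gates, and nature picks it at OR gates. An agent that reaches input $u$ takes slot $(\lambda,u)$. An agent that reaches the constant $0$ takes no slot.

The consumption phase has one time step per slot. An agent consumes one unit in the step of its slot, under either action, and consumes nothing otherwise.

Every choice above has polynomially many options. We implement it by a binary tree of fixed depth $O(\log n)$, repeating leaves where needed. The controller's bits are actions, nature's bits are fair coins, and waiting is deterministic. A state holds the time, a constant number of field elements, a round, a window, a layer, a gate and a partly made choice. Hence $\mathcal A$ has polynomial size and can be constructed in polynomial time.

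The dialogue and each window have small length, so an agent tosses at most a small number $\nu$ of coins. The consumption phase has length $4\Delta\Lambda\mu V$. The horizon is therefore at most a small quantity times $n^{1+\varepsilon/2}$, which is at most $n^{1+\varepsilon}$.

*Part (a).* The controller plays the dialogue as in Lemma 3.3(a), and gives the $n$ agents distinct windows. Let $W_\lambda\subseteq U$ describe the slots taken so far in layer $\lambda$. That layer is *blocked* for an agent with record $\kappa$ if $G_\kappa(W_\lambda)=1$.

The controller sends each agent to its first unblocked layer, and keeps the walk on gates that are false on $W_\lambda$. This is possible because a false AND gate has a false input, and both inputs of a false OR gate are false. The agent thus takes an unused slot or no slot. It remains to show that an unblocked layer always exists.

Suppose not, and stop at the first agent for which all layers are blocked. Among the agents considered so far, including this one, let $I_\lambda$ contain those that found layers $1,\dots,\lambda-1$ blocked. The current sets satisfy $|W_\lambda|\le|I_\lambda|\le n$.

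Every agent in $I_{\lambda+1}$ found layer $\lambda$ blocked. By monotonicity, its circuit is also true on the current $W_\lambda$. By Lemma 3.4(b), it is explained by a member of $Z(W_\lambda)$. Each transcript explains at most $\Delta$ agents, so
$$|I_{\lambda+1}|\le\Delta\,|Z(W_\lambda)|\le|W_\lambda|/2\le|I_\lambda|/2 .$$
Hence $|I_{\Lambda+1}|\le n/2^\Lambda<1$, a contradiction. No slot is taken twice, and the policy is $1$-safe.

*Part (b).* By Lemma 3.3(b), nature can make one transcript $z$ explain at least $N/2$ agents. By Lemma 3.4(a), their circuits are true on $\Gamma(z)$. Nature keeps their walks on gates that are true on $\Gamma(z)$, so they all take slots in $[\Lambda]\times\Gamma(z)$. Since $2\Lambda|\Gamma(z)|$ is small, some slot has load at least
$$\frac{N}{2\Lambda|\Gamma(z)|}>\frac{N}{n^{\varepsilon}}.$$
This strategy prescribes each coin as a function of the preceding history, and at most $N\nu$ coins are tossed. Under any policy, all coins follow the prescription with probability at least $2^{-N\nu}\ge2^{-Nn^\varepsilon}$. □

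## 4 EXISTING APPROACHES

Three elementary methods supply the matching upper bounds. The first is dynamic programming over joined agents, the second treats each agent alone, and the third is the standard relaxation [1, 6].

**Proposition 4.1.** *Let $\mathrm{cap}(\mathcal M)\le L$.*

*(a) For every $g\ge1$, a $\lceil n/g\rceil L$-safe policy can be computed in time $|\mathcal M|^{O(g)}$.*

*(b) An $hL$-safe policy can be computed in polynomial time.*

*(c) Given $L$, one can compute in polynomial time a policy that earns at least the optimal $L$-safe reward in expectation. For every integer $K\ge0$, its peak exceeds $K$ with probability at most $hL^{K+1}/(K+1)!$.*

*Proof.* (a) Split the agents into $\lceil n/g\rceil$ groups of size at most $g$. Removing agents cannot increase the required capacity, so backward induction over the joint states of a group finds an $L$-safe policy for it. Run these policies side by side.

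(b) Compute by backward induction the least worst-case total consumption $c_i$ of each agent, and a policy that attains it. Together these policies have peak at most $\sum_ic_i$. Against any joint policy, nature can simultaneously force every agent $i$ to consume at least $c_i$. Hence $\sum_ic_i\le hL$.

(c) Solve the occupancy linear program with expected load at most $L$ in every step. The marginals of any $L$-safe policy are feasible for it, which gives the reward bound. Execute the resulting local policies independently. If agent $i$ consumes at time $t$ with probability $p_i$, then some $K+1$ agents all consume at that time with probability at most $(\sum_ip_i)^{K+1}/(K+1)!$. Sum over $t$. □

## 5 THE LIMITS OF REPLANNING

A planner need not know whether it will succeed, so hardness of computing $\mathrm{cap}(\mathcal M)$ does not by itself exclude safe online behavior. We close this gap by placing the hard decision in the first action.

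**Theorem 5.1.** *Fix $\varepsilon\in(0,1)$, and consider instances with $n$ identical agents, $h\le n^{1+\varepsilon}$ and $\mathrm{cap}\le1$.*

*(a) If an efficient planner is $n^{1-\varepsilon}$-safe on all of them, then P = PSPACE.*

*(b) If an efficient planner exceeds peak $n^{1-\varepsilon}$ with probability at most $2^{-n^{1+\varepsilon}}$ on all of them, then BPP = PSPACE.*

*Proof.* Given $\phi$, apply Theorem 3.1 with parameter $\varepsilon/2$ to $\phi$ and to a QBF equivalent to $\neg\phi$. Use the same sufficiently large $m$ for both, so that they have the same $n$, and pad their horizons to equal length. Form $n$ identical agents whose first action chooses which of the two models to enter. Exactly one formula is false. Sending all agents to its model shows that $\mathrm{cap}\le1$.

Suppose that the planner sends at least $n/2$ agents to the model of the true formula. For these agents, the others are only a source of randomness in the policy. By Theorem 3.1(b), the peak then exceeds $n^{1-\varepsilon/2}/2\ge n^{1-\varepsilon}$ with conditional probability at least
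$$2^{-n^{1+\varepsilon/2}}\ \ge\ 4\cdot2^{-n^{1+\varepsilon}}.$$
So a strict majority must enter the model of the false formula, always in case (a) and with probability at least $3/4$ in case (b). Running the first step of the planner therefore decides $\phi$. In case (a) we may fix its random bits arbitrarily. □

On these instances, Proposition 4.1(c) gives risk at most $2^{-n^{1-\varepsilon}}$ for large $n$. In terms of the capacity $K=n^{1-\varepsilon}$, planning once achieves risk $2^{-K}$. Unless BPP = PSPACE, no efficient replanner guarantees risk $2^{-K^{1+\delta}}$, where $\delta=2\varepsilon/(1-\varepsilon)$ can be made arbitrarily small.

The range between $n^{1-\varepsilon}$ and $n$ remains. We settle it under the Exponential Time Hypothesis (ETH) [11], which states that for some $s>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{sv})$.

**Theorem 5.2.** *Assume ETH. There is $\delta>0$ such that the following holds for every sufficiently large fixed $g$. No planner with time $O(|\mathcal M|^{\delta g})$ per step is $\lceil n/g\rceil$-safe on all instances with identical agents, $\mathrm{cap}\le1$ and $n$ sufficiently large. Consequently, no efficient planner guarantees peak $o(n)$ whenever $\mathrm{cap}\le1$.*

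*Proof.* Let $k=\lfloor g/3\rfloor\ge2$. Given a 3-CNF formula on $v$ variables, split the variables into $k$ blocks of size at most $\lceil v/k\rceil$. A slot is a pair $(b,y)$ of a block and an assignment to it. Let $n=\lceil2^{v/k^2}\rceil$, and take fingerprints modulo a prime $n^2v<p\le2n^2v$.

As before, the controller picks one of $n$ windows for each agent, and the agent later consumes in its slot. In its window, the agent plays the following game.

1. The controller picks a key $\beta$.
2. Nature picks $t_1,\dots,t_k\in\mathbb F_p$.
3. The controller picks a clause.
4. Nature picks a slot $(b,y)$ such that $H_\beta(y)=t_b$ and $y$ makes a literal of the clause true. If there is none, the agent takes no slot.

If the formula is satisfiable, nature always answers from one satisfying assignment. Any $N$ agents then share $k$ slots, and the peak is at least $N/k$.

If it is unsatisfiable, the controller gives $n$ agents distinct windows. For each agent it picks a key that separates the slots already taken within each block. Such a key exists because fewer than $n^2v$ keys fail. Each block $b$ then has at most one taken slot with fingerprint $t_b$. The controller extends these partial assignments to a full assignment and picks a clause that it violates. No taken slot is available in step 4, so this policy is $1$-safe.

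Now combine the models of two such formulas by an initial choice, as in Theorem 5.1. We have $p^{k+1}=2^{O(v/k)}$ for fixed $k$ and large $v$. The instance can therefore be written in time $2^{Cv/k}$, for an absolute constant $C$. If exactly one formula is satisfiable, then $\mathrm{cap}\le1$. Since $n/(2k)>\lceil n/g\rceil$ for large $n$, a planner as in the statement must send a strict majority to the model of the unsatisfiable formula.

This solves 3-SAT by fixing one variable at a time. Form two formulas by adding either unit clause for the variable, run the planner's first step, and keep a formula that does not receive a strict majority. If the current formula is satisfiable, so is the one kept. After $v$ steps, check the resulting assignment.

Because $g\le4k$, the total time is $O(v\,2^{4C\delta v})$ once $\delta g\ge1$. For $\delta=s/(5C)$ this contradicts ETH. Finally, an efficient planner with peak $o(n)$ would meet both the time bound and the safety bound for every sufficiently large $g$. □

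## 6 RELATED WORK

The closest result is the PSPACE-hardness theorem of De Nijs and Stuckey [5]. It needs only three states per agent, but it tolerates no extra capacity. For restless bandits, Papadimitriou and Tsitsiklis [16] prove PSPACE-hardness, and Guha et al. [9] study approximation of the reward. Condon et al. [4] use interactive proofs to show that values of stochastic problems are PSPACE-hard to approximate. These results concern the objective under a fixed constraint, whereas ours concern how far the constraint must be loosened.

Positive results rely on assumptions that our instances do not meet. Re-solving is nearly optimal for weakly coupled MDPs in which a non-consuming action is always available [7]. Slightly loosening an almost-sure budget makes planning tractable for a single explicitly given MDP [15]. Population control [2] also sets a controller against nature on many identical agents, but it requires the same action for all of them.

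Our proofs borrow several tools. Lemma 3.2 is due to Shamir and Shen [20, 21], and the expander is from [10]. Checking long computations with short fingerprints goes back to Lipton [13]. Lemma 3.4 uses the two-wire simulation of negation [8] and the prefix-by-prefix growth of candidate lists familiar from [12]. Taking a conjunction over hash functions to create a gap for monotone circuits is an idea of Marx [14], which we use in Lemma 3.4 and Theorem 5.2; see [3] for the associated minimum satisfying assignment problem. Theorem 5.2 also uses the block splitting of [17] and Selman's selection argument [19]. What we add is the dialogue with vetoes and objections, and its conversion into a gap in required capacity.

## 7 CONCLUSION

When agents can be forced to consume, efficient planning may need nearly one unit of capacity per agent although one unit in total suffices. Under standard complexity assumptions, identical agents, full communication and unrestricted replanning do not change this worst case. Our instances have large local state spaces and long horizons, and we make no claim when either is bounded. A guarantee of efficient safe planning must therefore restrict the agents or accept a positive risk of violation. If some risk is acceptable, the standard relaxation already attains the best possible power of the capacity in the exponent of that risk.
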